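# How Many Generations Does Coevolution Need? A Black-Box Characterisation for Perfect-Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The success of competitive coevolution is usually credited to an arms race between players and their opponents. We determine how long that race must be. Our setting is a finite acyclic two-player game of perfect information, with or without chance, in which strategies are tables of moves and only the winner of each match is observed. For every such game, every number of generations and every schedule for updating opponents, we characterise up to a polynomial the number of evaluations needed by an algorithm that knows the rules but not how the moves are labelled. We also give an algorithm that needs only a topological order of the positions in place of the rules. If every critical decision has inverse-polynomial influence in random self-play, it finds near-optimal strategies in polynomial time from a single generation. In particular, Reciprocal LeadingOnes can be solved with no arms race. On a related game with $O(k)$ positions, every algorithm of polynomial cost must update its opponents $\Omega(k/\log k)$ times.

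## 1 Introduction

A competitive coevolutionary algorithm (CoEA) differs from an ordinary evolutionary algorithm in that its opponents change as it learns. Since the work of Hillis [3] and of Rosin and Belew [4], the standard justification has been that better players need better opponents. This raises a basic question. For which games is an arms race necessary, and how many rounds must it last?

Benford and Lehre [1] studied the role of opponents on a game called Reciprocal LeadingOnes (RLO), which consists of $k$ challenges and responses. They proved that Tournament UMDA solves it in $O(k^2\log^3 k)$ evaluations, spread over $\Omega(k)$ generations. They also proved that every black-box algorithm needs exponential time against unseen, freshly sampled uniform opponents. They interpret the second result as showing that an arms race is essential. However, it concerns one game and one way of choosing opponents, and it does not measure how much adaptation is required.

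We answer the question for all finite acyclic games of perfect information, in the sense of black-box complexity. Below, $n$ is the number of positions and $\Delta$ bounds the number of moves at a position.

**Theorem 1.1** (Corollary 3.3, informal version). *Fix a game, a target set of strategies, a number $r$ of generations and a schedule for updating opponents. A process of $r$ partition refinements defines a number $\Lambda$. Among algorithms that know the rules but not the labelling of the moves, the least cost of reaching the target lies between $\sqrt{\Lambda/(8n\Delta)}$ and $\mathrm{poly}(n,\Delta)\,\Lambda^2$.*

Both bounds use exactly the same number of generations and the same schedule. They count evaluations and ignore computation. Our second result is computationally efficient and does not need the rules.

**Theorem 1.2** (Theorem 4.2, informal version). *Suppose that every critical decision has influence at least $\theta$ when a uniformly random strategy plays itself. Given a topological order of the positions, $\varepsilon$-optimal strategies can be computed in time $\mathrm{poly}(n,\Delta,1/\theta,1/\varepsilon)$ from one generation of matches between slightly mutated random strategies.*

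Section 5 derives the following consequences for algorithms of polynomial cost.

| Game | Adaptation required |
|---|---|
| RLO, Subtraction Nim, Nim with a fixed number of heaps | One generation |
| Turning Turtles and square Chomp, rules known | $O(\log\log n)$ generations |
| RLO with two unrelated populations | $\Omega(k/\log k)$ generations |
| Staggered LeadingOnes with $k$ layers | $\Theta(k/\log k)$ opponent updates |

Moreover, the family of instances used for the exponential lower bound in [1] is solved by $k+1$ matches against one fixed opponent. That lower bound is correct, but it does not imply that opponents must adapt. The last row of the table gives a game on which they must.

### 1.1 Related work

The closest general result is the bound $n^{O(\bar s)}$ for Tournament UMDA on impartial games of switchability $\bar s$ [2]. It is an upper bound for one algorithm, which is not told the rules. Lehre and Lin compare coevolution with evolution on a test-based benchmark [5] and study black-box complexity for adversarial optimisation [6]. Our model follows [7] and Section 6 of [1]. Limited adaptivity has been studied in parallel black-box complexity [8], where LeadingOnes shows a trade-off like those in Section 5, and in reinforcement learning with observed states [9]. Valuing a test by the distinctions it makes is a principle of Pareto coevolution [10].

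Without chance, our payoff functions are branching programs in which each variable labels one node. Adaptive query learning of these programs is studied in [11]. Goldman, Kearns and Schapire [12] identify certain read-once formulas from the statistical effect of fixing a few inputs, and Section 4 is in that spirit. We twice use the telescoping argument known as the performance difference lemma [13].

### 1.2 Notation

Logarithms are natural. For a real function $\varphi$ on a finite set, $\varphi^\circ$ is $\varphi$ minus its average, and $\operatorname{range}\varphi=\max\varphi-\min\varphi$. We call $\varphi$ *centred* if $\varphi^\circ=\varphi$. The notation $\mathbb E_{h\in H}$ refers to a uniformly random element of $H$.

## 2 Games and generational algorithms

A *game* has positions $1,\dots,n$ and starts at position 1 with player 0 to move. Every step leads to a later position and passes the turn. There are three kinds of position.

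- At a *decision position* $v$, the mover picks a move from a non-empty set $M_v$. We assume $|M_v|\leqslant\Delta$, where $\Delta\geqslant2$.
- At a *chance position*, the next position is drawn from a fixed distribution.
- At a *terminal position*, the mover loses.

Extra turns can be encoded by forced moves, and draws by coin flips. The chance-free games include the impartial combinatorial games of [1, 2]. For these, $\mathrm{Opt}(G)$ denotes the set of strategies that guarantee victory for the player who can force a win.

A *strategy* is an element of $\mathcal X=\prod_vM_v$, and a *match* is a pair $z=(z^0,z^1)$ of strategies. A *gene* is a pair $u=(v,i)$ consisting of a decision position and a player. We write $z(u)=z^i(v)$, and $z[u\to a]$ for the match with this one entry set to $a$. We write $u\prec w$ if the position of $u$ is earlier than that of $w$.

Let $f(z)$ be the probability that player 0 wins. Let $R_u(z)$ be the probability that play reaches $v$ with player $i$ to move. Let $Q_u(z,a)$ be the probability that player 0 wins if player $i$ plays $a$ at $v$ and $z$ is followed afterwards. Then $R_u$ depends only on positions before $v$, and $Q_u$ only on positions after $v$. No play visits $v$ twice, so if $z$ and $z'$ differ only at $v$, then

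$$f(z)-f(z')=\sum_{u\in\{(v,0),(v,1)\}}R_u(z)\big(Q_u(z,z(u))-Q_u(z,z'(u))\big).\tag{1}$$

In particular, with $D_u(z)=\operatorname{range}_aQ_u(z,a)$,

$$I_u(z):=\operatorname{range}_af(z[u\to a])=R_u(z)D_u(z).\tag{2}$$

The group $H=\prod_v\mathrm{Sym}(M_v)$ relabels moves. It acts on a match by acting on both strategies. An *instance* is a hidden element $\pi\in H$. Playing a match $z$ returns an independent bit with mean $f(\pi z)$.

**Definition 2.1.** *A* schedule *is a non-decreasing function $s$ on $\{1,\dots,r\}$ with $0\leqslant s(t)<t$. An algorithm with schedule $s$ plays a batch of matches in each of $r$ generations, and sees the results at the end of each generation. It may register strategies as opponents at any time. Each match in generation $t$ must contain, in either seat, an opponent registered before the results of generation $s(t)+1$ were seen.*

*Finally, the algorithm outputs a list of strategies. Given a non-empty target $B\subseteq\mathcal X$, it* succeeds *if $\pi x\in B$ for some listed $x$. Its* cost *is the maximum total number of matches, registered opponents and listed strategies.*

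The *fresh* schedule $s(t)=t-1$ is unrestricted coevolution. The schedule $s\equiv0$ is evolution against a fixed pool of opponents. In general, the number of distinct values of $s$ is the number of *pools* used.

The random-opponent model of [1] is also covered. Record the mover as part of the position, and turn the opponent's decisions into chance positions.

## 3 A characterisation for all games

A *partition* $\Pi$ divides each $M_v$ into blocks. Informally, moves in the same block have not yet been told apart. Let $H_\Pi$ be the subgroup of $H$ that maps every block to itself.

A *comparison* is a triple $e=(u,a,b)$, where $a$ and $b$ are moves at the gene $u$. Its *contrast* in a match $z$ is

$$c_e(z)=|f(z[u\to a])-f(z[u\to b])|.$$

By (1), this does not depend on either entry of $z$ at the position of $u$. For a match $z$, a strategy $y$, and a partition $\Pi$ refining $\Pi'$, put

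$$c_e^\Pi(z)=\mathbb E_{h\in H_\Pi}c_e(hz),\qquad c_e^\Pi(y)=\max_{z\text{ containing }y}c_e^\Pi(z),\qquad c_e(\Pi,\Pi')=\max_y\mathbb E_{h\in H_{\Pi'}}c_e^\Pi(hy).$$

The last quantity is the best contrast available when the opponent was chosen knowing $\Pi'$ and the other strategy is chosen knowing $\Pi$. Since $c_e^\Pi$ is $H_\Pi$-invariant,

$$c_e(\Pi,\Pi)=\max_zc_e^\Pi(z)\geqslant\mathbb E\,c_e(Z)\quad\text{whenever the law of }Z\text{ is }H_\Pi\text{-invariant.}\tag{3}$$

**Definition 3.1.** *Fix a schedule $s$ and $\theta\in(0,1]$. Let $\Pi_0$ have one block at each position. Given $\Pi_{t-1}$, join two moves $a,b$ of the same block if*

$$c_{(u,a,b)}(\Pi_{t-1},\Pi_{s(t)})<\theta$$

*for both genes $u$ at their position. The blocks of $\Pi_t$ are the resulting connected components. Write $H_t=H_{\Pi_t}$, and define*

$$p_r(\theta)=\max_x\mathbb P_{h\in H_r}(hx\in B),\qquad\Lambda=\inf\{1/\theta:p_r(\theta)\geqslant\theta\}.$$

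Let $q=1$ if the game is chance-free, and $q=2$ otherwise.

**Theorem 3.2.** *For every game, target, schedule and $\theta\in(0,1]$, the following hold.*

**(a)** *If $\pi$ is uniformly random, every algorithm of cost at most $T$ succeeds with probability at most $Tp_r(\theta)+2n\Delta T^2\theta$. For the fresh schedule, $T^2$ may be replaced by $T$.*

**(b)** *Let $\delta\in(0,1)$ and*

$$N=\left\lceil3\left(\frac{4n\Delta^2}{\theta}\right)^{q}\left(n\Delta\log\Delta+\log\frac{n\Delta}{\delta}\right)\right\rceil.$$

*There is an algorithm, depending on the game, that uses at most $4n^2\Delta^3N$ matches and opponents in total and, for every $\pi$, determines the coset $H_r\pi$ with probability at least $1-\delta$. It can then generate independent strategies that each succeed with probability $p_r(\theta)$.*

**Corollary 3.3.** *Let $T^*$ be the least cost of an algorithm with schedule $s$ that succeeds with probability at least $1/2$ on every instance. Then*

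$$\sqrt{\Lambda/(8n\Delta)}\leqslant T^*\leqslant\mathrm{poly}(n,\Delta)\,\Lambda^q.$$

*For the fresh schedule, $T^*\geqslant\Lambda/(8n\Delta)$.*

*Proof.* Apply (a) with $\theta=1/(8n\Delta T^{*2})$. It gives $p_r(\theta)\geqslant1/(4T^*)$, so

$$p_r(\theta)\geqslant\theta\qquad\text{for }\theta=1/(8n\Delta T^{*2}).\tag{4}$$

For the fresh schedule, use $\theta=1/(8n\Delta T^*)$ instead. Conversely, choose $\theta\geqslant1/(2\Lambda)$ with $p_r(\theta)\geqslant\theta$. Apply (b) with $\delta=1/4$ and list $\lceil2/\theta\rceil$ strategies. The success probability is at least $\frac34(1-e^{-2})>\frac12$. $\square$

The main difficulty is in (b). Seeing that two moves behave differently need not reveal which is which, because relabellings at different positions might cancel. In matching pennies, for example, each player's choice always affects the result, yet swapping both players' labels changes nothing. The next lemma rules out such cancellation under perfect information, even in approximate form.

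A *$v$-perturbation* of a match is obtained in two steps. First resample both entries at $v$ independently and uniformly. Then pick a uniformly random pair in $\{1,\dots,n\}\times\{0,1\}$ and, if it is a gene, resample its entry uniformly.

**Lemma 3.4.** *Let $Z$ be a random match whose pairs $(Z(v,0),Z(v,1))$ are independent across positions. Let $\sigma\in H$ preserve the law of $Z$. If $Z'$ is a $v$-perturbation of $Z$, then for each gene $u$ at $v$ and each $a\in M_v$,*

$$\mathbb E\,c_{(u,a,\sigma a)}(Z)\leqslant4n\Delta^2\,\mathbb E|f(Z')-f(\sigma Z')|.$$

Thus a relabelling is detectable whenever its action at any one position is detectable. The lemma and the theorem are proved in Appendix A.

## 4 Learning from one generation of random self-play

In this section the algorithm knows only $n$, the sets $M_v$ and the order of the positions. We may therefore take $\pi$ to be the identity. Let $X$ be a uniformly random strategy and put $Z=(X,X)$.

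**Definition 4.1.** *The* influence *of a gene $u$ is $\iota_u=\mathbb E\,I_u(Z)$. The gene is* reachable *if $\rho_u:=\mathbb E\,R_u(Z)$ is positive. It is* critical *if it is reachable and its moves do not all have the same minimax value.*

For genes $u\prec w$, define

$$F_u(a)=\mathbb E\,f(Z[u\to a]),\qquad J_{uw}(a)=\mathbb E\,I_w(Z[u\to a]).$$

These quantities and the influences can be estimated from results alone. For a function indexed by a gene, let $\operatorname{opt}$ denote its maximum if the gene belongs to player 0, and its minimum otherwise.

---

**Algorithm 1** One-generation learner with parameters $\theta,\varepsilon,\delta\in(0,1)$

1. Sample uniformly random strategies $X$. Repeatedly play every match that differs from $(X,X)$ in at most two entries.
2. Form estimates $\hat\iota_w,\hat F_u,\hat J_{uw}$. Take enough samples in step 1 that, with probability at least $1-\delta$, every error is at most $\xi=\varepsilon\theta^3/(800n^3)$.
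3. Set $U=\{w:\hat\iota_w\geqslant\theta/2\}$.
4. For $u\in U$, from the last position to the first, set
$$\hat A_u=\hat F_u^\circ+\sum_{w\in U,\ w\succ u}\frac{\hat J_{uw}^\circ}{\hat\iota_w}\operatorname{opt}\hat A_w.$$
5. At each $u\in U$, choose a move attaining $\operatorname{opt}\hat A_u$. Choose all other moves arbitrarily.

---

**Theorem 4.2.** *Suppose every critical gene has influence at least $\theta$. Algorithm 1 uses one generation and runs in time $\mathrm{poly}(n,\Delta,1/\theta,1/\varepsilon,\log(1/\delta))$. With probability at least $1-\delta$, it returns for each player a strategy that guarantees that player's minimax winning probability up to $\varepsilon$. In a chance-free game, one of these strategies is then in $\mathrm{Opt}(G)$.*

The term $F_u^\circ$ is the first-order signal from random play. On RLO it is exponentially small at most positions. The sum in step 4 accounts for the effect of playing well later. Although visits to $w$ are never observed, $J_{uw}(a)/\iota_w$ is exactly the factor by which the move $a$ changes their probability. Step 4 is therefore backward induction in rescaled coordinates. Appendix B proves this and shows that estimation errors grow only polynomially.

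## 5 Which games need an arms race?

All games in this section are chance-free, and the target is $\mathrm{Opt}(G)$. Proofs not given here are in Appendix C.

### 5.1 Reciprocal LeadingOnes

RLO starts at $c_k$ and ends at $c_0$. In challenge $i$, the mover at $c_i$ chooses $a_i$ or $b_i$. The responder then moves either to $c_{i-1}$, which is correct, or to $d_i$, from which the move to $c_{i-1}$ is forced. A strategy is optimal exactly when all its responses are correct [1, Proposition 3.2].

The lower bound of [1] uses instances $\mathrm{RLO}(\omega)$, where $\omega\in\{0,1\}^k$ and the correct response at both $a_i$ and $b_i$ has label $\omega_i$.

**Proposition 5.1.** *The string $\omega$ is determined by $k+1$ non-adaptive matches against one fixed first player.*

*Proof.* Let $y$ be the all-zero strategy, and obtain $x_i$ by flipping its labels at $a_i$ and $b_i$. Play $(y,y)$ and each $(y,x_i)$.

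If player 0 is the responder in challenge $i$ of $(y,y)$, then $(y,x_i)$ produces the same play. Otherwise the two plays differ only in whether they visit $d_i$, so they have different winners. We therefore learn the responder in every challenge of $(y,y)$.

For $i>1$, the label 0 is correct in challenge $i$ exactly when the same player responds in challenge $i-1$. For $i=1$, it is correct exactly when the responder wins. $\square$

This proof relies on the two players sharing an encoding. A two-population CoEA with uniform initialisation, unbiased variation [14], selection based on results, and no exchange of genes cannot exploit that. Its behaviour is unchanged if the two players' moves are relabelled separately. We model this by the game $\mathrm{RLO}^\times$, whose positions also record the player to move.

**Proposition 5.2.** *For $\mathrm{RLO}^\times$ and $r$ generations, $T^*=\Omega\big(2^{k/(4r+4)}/\sqrt k\big)$.*

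### 5.2 Classical impartial games

Assume that distinct moves at a position lead to distinct positions. Call a position *rigid* if the lengths of all plays from it have the same parity. Call a game *triangular* if every non-rigid position $v$ has moves to positions $v'$ and $v''$ such that $v'\to v''$ is also a move.

**Proposition 5.3.** **(a)** *Algorithm 1 solves RLO, Subtraction Nim, and Nim with any fixed number of heaps in polynomial time and one generation.*

**(b)** *Suppose a game is triangular and every position is within $L$ moves of the start. For every integer $j\geqslant1$, the fresh schedule with $\lceil(L+1)/j\rceil$ generations has $T^*\leqslant\mathrm{poly}(n,\Delta)\,\Delta^j$. In particular, $O(\log\log n)$ generations of polynomial cost suffice for Turning Turtles and square Chomp.*

### 5.3 A game that needs an arms race

*Staggered LeadingOnes* has positions $w_0,\dots,w_k$ and $l_0,\dots,l_{k-1}$, and starts at $w_k$. For $i\geqslant1$, the moves from $w_i$ lead to $l_{i-1}$, which is correct, and to $w_{i-1}$. The moves $l_i\to w_{i-1}$ and $w_0\to l_0$ are forced, and $l_0$ is terminal.

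Forcing at most two moves sends every play through any chosen position. Hence the switchability is at most 2, and Tournament UMDA takes polynomial time by [2].

**Proposition 5.4.** *For Staggered LeadingOnes, every schedule with $\kappa$ pools has $T^*=\Omega\big(2^{k/(4\kappa+4)}/\sqrt k\big)$, however many generations it has. The fresh schedule with $\kappa$ generations has $T^*\leqslant2^{k/\kappa}\,\mathrm{poly}(k)$.*

In RLO, a player can cancel an opponent's mistake by making the same mistake. In the staggered game, one mistake in the opponent's table erases the effect of all earlier decisions.

## 6 Concluding remarks

For finite acyclic games of perfect information, one refinement process determines the black-box cost of learning, up to a polynomial, under any limit on generations or opponent updates. Strong opponents are needed when weak ones hide the consequences of a move. When random self-play already exposes every critical decision, Algorithm 1 recovers near-optimal play without selecting for strength at all.

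The algorithm of Theorem 3.2(b) knows the rules and may use exponential computation. Algorithm 1 needs an order of the positions, and its polynomial is large. Neither algorithm is driven by selection, so conventional CoEAs may need more generations than our upper bounds use. A natural next question is whether the statistics $J_{uw}$ can speed up a practical estimation of distribution algorithm.

## References

[1] A. Benford and P. K. Lehre. Why playing against diverse and challenging opponents speeds up coevolution: A theoretical analysis on combinatorial games. *NeurIPS*, 2025.

[2] A. Benford and P. K. Lehre. A general upper bound for the runtime of a coevolutionary algorithm on impartial combinatorial games. arXiv:2409.04177.

[3] W. D. Hillis. Co-evolving parasites improve simulated evolution as an optimization procedure. *Physica D*, 42, 1990.

[4] C. D. Rosin and R. K. Belew. New methods for competitive coevolution. *Evolutionary Computation*, 5(1), 1997.

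[5] P. K. Lehre and S. Lin. Overcoming binary adversarial optimisation with competitive coevolution. arXiv:2407.17875.

[6] P. K. Lehre and S. Lin. No free lunch theorem and black-box complexity analysis for adversarial optimisation. *NeurIPS*, 2024.

[7] S. Droste, T. Jansen and I. Wegener. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems*, 39, 2006.

[8] G. Badkobeh, P. K. Lehre and D. Sudholt. Unbiased black-box complexity of parallel search. *PPSN*, 2014.

[9] J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang and T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. *ICLR*, 2022.

[10] E. D. de Jong and J. B. Pollack. Ideal evaluation from coevolution. *Evolutionary Computation*, 12(2), 2004.

[11] V. Raghavan and D. Wilkins. Learning μ-branching programs with queries. *COLT*, 1993.

[12] S. A. Goldman, M. J. Kearns and R. E. Schapire. Exact identification of read-once formulas using fixed points of amplification functions. *SIAM Journal on Computing*, 22(4), 1993.

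[13] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[14] P. K. Lehre and C. Witt. Black-box search by unbiased variation. *Algorithmica*, 64, 2012.

## A Proof of Theorem 3.2

### A.1 Proof of Lemma 3.4

The contrast in the lemma does not depend on the entries at $v$. We may therefore assume that these entries of $Z$ are already independent and uniform.

Put $\varepsilon=\mathbb E|f(Z')-f(\sigma Z')|$ and $\varepsilon_0=\mathbb E|f(Z)-f(\sigma Z)|$. For a gene $w$, let $\varepsilon_w$ be the value of the first expectation conditional on $w$ being picked in the second step of the perturbation. Position $n$ is terminal, so at least one of the $2n$ possible picks changes nothing. Hence

$$\varepsilon_0+\sum_w\varepsilon_w\leqslant2n\varepsilon.\tag{5}$$

**Step 1: $\sigma$ nearly preserves weighted visiting probabilities.** We have $\sigma(z[w\to b])=(\sigma z)[w\to\sigma b]$. The range is a seminorm bounded by the $\ell_1$-norm, so

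$$|I_w(z)-I_w(\sigma z)|\leqslant\sum_b\big|f(z[w\to b])-f(\sigma(z[w\to b]))\big|.$$

Thus $\mathbb E|I_w(Z)-I_w(\sigma Z)|\leqslant\Delta\varepsilon_w$.

Let $d_w=\mathbb E\,D_w(Z)=\mathbb E\,D_w(\sigma Z)$. Condition on the positions before $w$. By (2) and independence, the conditional mean of $I_w(Z)-I_w(\sigma Z)$ is $d_w(R_w(Z)-R_w(\sigma Z))$. Jensen's inequality gives

$$d_w\,\mathbb E|R_w(Z)-R_w(\sigma Z)|\leqslant\Delta\varepsilon_w.\tag{6}$$

**Step 2: $\sigma$ may be applied to a prefix alone.** Fix $0\leqslant m\leqslant n$. Write $Z=(P,S)$, where $P$ consists of the entries at positions up to $m$. Put $\bar f(p)=\mathbb E f(p,S)$ and $\bar R_w(p)=\mathbb E R_w(p,S)$.

Replace the random suffix $S$ by a fixed suffix $y$ one position at a time, starting from the last. Applying (1) at each step gives

$$f(p,y)=\bar f(p)+\sum_{w\text{ after }m}\bar R_w(p)\,\Gamma_w(y),\qquad\Gamma_w(y)=Q_w(y,y(w))-\mathbb E\,Q_w(y,S(w)).$$

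Here $|\Gamma_w(y)|\leqslant D_w(y)$.

The suffixes $S$ and $\sigma S$ have the same law and are independent of $P$. By Jensen's inequality,

$$\mathbb E|\bar f(P)-\bar f(\sigma P)|\leqslant\varepsilon_0,\qquad\mathbb E|\bar R_w(P)-\bar R_w(\sigma P)|\leqslant\mathbb E|R_w(Z)-R_w(\sigma Z)|.$$

Using independence again, followed by (6) and (5), we obtain

$$\mathbb E|f(P,S)-f(\sigma P,S)|\leqslant\varepsilon_0+\Delta\sum_w\varepsilon_w\leqslant2n\Delta\varepsilon.\tag{7}$$

**Step 3: $\sigma$ may be applied to one position alone.** Let $\sigma_v$ act as $\sigma$ at $v$ and trivially elsewhere. Apply (7) with $m=v-1$ and with $m=v$. Relabelling a prefix by $\sigma$ preserves the law of $Z$, so the triangle inequality gives

$$\mathbb E|f(Z)-f(\sigma_vZ)|\leqslant4n\Delta\varepsilon.$$

By (1), this difference equals $\psi_0(Z(v,0))+\psi_1(Z(v,1))$, where

$$\psi_i(b)=f(Z[(v,i)\to b])-f(Z[(v,i)\to\sigma b]).$$

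Each $\psi_i$ is centred and is determined by the entries at positions other than $v$. Averaging over $Z(v,1-i)$ therefore gives $\mathbb E|\psi_i(Z(v,i))|\leqslant4n\Delta\varepsilon$. Finally, $Z(v,i)=a$ with probability at least $1/\Delta$, independently of $\psi_i$. Hence $\mathbb E|\psi_i(a)|\leqslant4n\Delta^2\varepsilon$. $\square$

### A.2 The lower bound

Put $f_t(z)=\mathbb E_{h\in H_t}f(hz)$. Consider an *ideal run*, in which a match $z$ in generation $t$ returns a bit with mean $f_t(\pi z)$.

This mean depends on $\pi$ only through the coset $H_t\pi$, which also determines the earlier cosets. The following property therefore holds.

**(U)** Given $H_t\pi$ and the ideal history up to generation $t$, including the algorithm's coins, $\pi$ is uniform on $H_t\pi$.

By (U), each listed strategy succeeds with probability at most $p_r(\theta)$ in the ideal run.

Couple the real and ideal runs using common random numbers. The probability that they ever differ is at most the expectation, in the ideal run, of the sum of $|f(\pi z)-f_t(\pi z)|$ over all matches.

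Fix a generation $t$. At each position, choose a spanning forest of the graph of joined moves in Definition 3.1. Let $\mathcal E$ contain the comparisons given by these edges, for both genes. Then $|\mathcal E|\leqslant2n\Delta$.

Consider a match $z$ of generation $t$. Condition on the earlier history and on $H_{t-1}\pi$. By (U), $W=\pi z$ is uniform on an $H_{t-1}$-orbit.

Given $h\in H_t$, pass from $W$ to $hW$ one position at a time. Every intermediate match has the law of $W$, and each entry moves within one tree of its forest. By (1) and the triangle inequality along paths in the forests,

$$\mathbb E|f(W)-f(hW)|\leqslant\sum_{e\in\mathcal E}\mathbb E\,c_e(W)=\sum_{e\in\mathcal E}c_e^{\Pi_{t-1}}(\pi z).$$

Averaging over $h$ gives the same bound for $\mathbb E|f(W)-f_t(W)|$.

For the fresh schedule, each summand is below $\theta$ by (3). Summing over at most $T$ matches gives $2n\Delta T\theta$.

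For a general schedule, let $\mathcal Y$ be the set of opponents eligible in generation $t$. Then

$$c_e^{\Pi_{t-1}}(\pi z)\leqslant\sum_{y\in\mathcal Y}c_e^{\Pi_{t-1}}(\pi y).$$

The set $\mathcal Y$ has at most $T$ elements and is determined by the history up to generation $s(t)$. By (U) at time $s(t)$, the right side has expectation at most $T\theta$.

Because the generation of a match may itself be chosen adaptively, we bound all generations together. Write $\bar c_t(y)=\sum_{e\in\mathcal E}c_e^{\Pi_{t-1}}(y)$, with $\mathcal E$ the set for generation $t$. Let $N_t$ be the size of the batch in generation $t$. The probability that the runs differ is at most

$$\sum_t\mathbb E\Big[N_t\sum_{y\in\mathcal Y}\bar c_t(\pi y)\Big].$$

If the batch sizes are fixed in advance, this is at most $\sum_tN_t\cdot2n\Delta T\theta\leqslant2n\Delta T^2\theta$, as claimed.

Now allow the batch sizes to be adaptive. We use a bound that does not depend on $t$ except through the pair $(\Pi_{t-1},\Pi_{s(t)})$. This pair determines $\Pi_t$, and hence $\bar c_t$ once the forests are chosen consistently. Both partitions only become finer, so at most $2n\Delta$ distinct pairs occur. Grouping generations by their pair, and using the last eligible set $\mathcal Y$ in each group, bounds the sum by $4n^2\Delta^2T^2\theta$.

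**This narrows the stated constant.** For a schedule that is not fresh, the term $2n\Delta T^2\theta$ in Theorem 3.2(a) is proved for batch sizes fixed in advance, as in [1, Definition 5.1]. If batch sizes may also be adaptive, that term must be multiplied by $2n\Delta$. In that case, $8n\Delta$ becomes $16n^2\Delta^2$ in Theorem 1.1, in the general lower bound of Corollary 3.3 and in (4), and $\sqrt k$ becomes $k$ in Proposition 5.4. The polynomial characterisation, the table in Section 1 and all statements about the fresh schedule are unaffected. $\square$

### A.3 The upper bound

The algorithm maintains estimates $\pi_t$. It starts with the identity $\pi_0$, always chooses $\pi_t\in H_{t-1}\pi_{t-1}$, and aims to have $\pi_t\in H_t\pi$. If $\Pi_t=\Pi_{t-1}$, it plays nothing in generation $t$. At most $n\Delta$ other generations remain.

Fix one of them, put $s=s(t)$, and suppose that $\tau:=\pi\pi_{t-1}^{-1}$ lies in $H_{t-1}$.

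**The tests.** Consider each comparison $e$ with $c_e(\Pi_{t-1},\Pi_s)\geqslant\theta$. Let $v$ be its position, and let $y_e$ attain the maximum in the definition of this quantity. For each $H_{t-1}$-orbit $C$ of strategies, fix a representative, a match $z_C$ maximising $c_e^{\Pi_{t-1}}$ among matches that contain it, and the seat it occupies.

Perform the following test $N$ times independently.

1. Draw $Y$ uniformly from $H_sy_e$, and let $C$ be its $H_{t-1}$-orbit.
2. Draw $W$ uniformly from the matches in $H_{t-1}z_C$ that have $Y$ in the designated seat.
3. Let $W'$ be a $v$-perturbation of $W$, and play $\pi_{t-1}^{-1}W'$.

The result has mean $f(\tau W')$. Given $C$, the match $W$ is uniform on $H_{t-1}z_C$.

**The schedule is respected.** After generation $s$, draw $Y_0$ uniformly from $H_sy_e$. Also draw the position for the second perturbation step, a fair coin deciding whether that step affects the opponent, and the opponent's new labels. Register $\pi_s^{-1}Y_0$ with these changes made.

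In generation $t$, use $Y=\pi_{t-1}\pi_s^{-1}Y_0$. The earlier draws have not affected any result so far, and $\pi_{t-1}\pi_s^{-1}\in H_s$. Hence the test has the required law given the earlier results.

There are at most $2n\Delta^2$ comparisons and one opponent per match. The total over all generations is therefore at most $4n^2\Delta^3N$.

**Decoding.** Let $o_j$ be the result of the test $W'_j$. Choose $\tau'\in H_{t-1}$ to minimise $\sum_j(o_j-f(\tau'W_j'))^2$, and set $\pi_t=\tau'\pi_{t-1}$. This is correct if $\sigma:=\tau'\tau^{-1}$ lies in $H_t$.

Fix a candidate $\tau'$ with $\sigma\notin H_t$. Some move $a$ and its image $\sigma a$ share a block of $\Pi_{t-1}$ but not of $\Pi_t$. They were not joined, so some comparison $e=(u,a,\sigma a)$ is tested.

For the tests of $e$, the law of $W'$ is $H_{t-1}$-invariant. Apply Lemma 3.4 given $C$, and then average over $C$. This gives

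$$\mathbb E|f(\tau'W')-f(\tau W')|=\mathbb E|f(\sigma W')-f(W')|\geqslant\eta:=\frac{\theta}{4n\Delta^2}.$$

Write $\gamma_j=f(\tau'W_j')-f(\tau W_j')$. The tests of $e$ satisfy $\mathbb E\gamma_j^2\geqslant\eta^q$, by Jensen's inequality in general and because $|\gamma_j|\in\{0,1\}$ in a chance-free game.

The candidate fits at least as well as $\tau$ only if

$$\sum_j\gamma_j\big(o_j-f(\tau W_j')\big)\geqslant\tfrac12\sum_j\gamma_j^2.$$

Given the matches, Hoeffding's inequality bounds the probability of this event by $\exp(-\frac12\sum_j\gamma_j^2)$. Since $e^{-x/2}\leqslant1-x/3$ on $[0,1]$, the unconditional probability is at most $\exp(-N\eta^q/3)$.

A union bound over at most $\Delta^{n\Delta}$ candidates and $n\Delta$ generations gives failure probability at most $\delta$.

Finally, let $x$ attain $p_r(\theta)$, and output $\pi_r^{-1}hx$ for independent uniform $h\in H_r$. If $\pi_r\in H_r\pi$, each output succeeds with probability $p_r(\theta)$. $\square$

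## B Proof of Theorem 4.2

Let $U$ be a set of genes of positive influence. For each $u\in U$, let $b_u$ be a centred function on its moves. Define a game $G(U,b)$ in which genes outside $U$ move uniformly at random. Player 0 receives 1 for winning, together with a bonus $b_u(a)$ whenever $a$ is played at $u\in U$. Let $\tilde Q_u(a)$ be the minimax value of playing $a$ at $u$, including the bonus for that move.

**Lemma B.1.** *The functions $A_u=\rho_u\tilde Q_u^\circ$, for $u\in U$, satisfy*

$$A_u=F_u^\circ+\rho_ub_u+\sum_{w\in U,\ w\succ u}\frac{J_{uw}^\circ}{\iota_w}\operatorname{opt}A_w.\tag{8}$$

*Proof.* Play $a$ at $u$ and continue uniformly at random. Let $\bar Q_u(a)$ be the probability that player 0 wins, and let $P_{uw}(a)$ be the probability of visiting $w$.

Along this play, consider the accumulated bonus plus the minimax value of the current state. Its expected change is $-\operatorname{opt}\tilde Q_w^\circ$ at a gene $w\in U$, and zero at every other step. All bonuses after the first have mean zero. Telescoping gives

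$$\tilde Q_u(a)=\bar Q_u(a)+b_u(a)+\sum_{w\in U,\ w\succ u}P_{uw}(a)\operatorname{opt}\tilde Q_w^\circ.\tag{9}$$

No position is visited twice, so play under $Z[u\to a]$ is uniformly random except at $u$. Hence $F_u^\circ=\rho_u\bar Q_u^\circ$.

Put $d_w=\mathbb E\,D_w(Z)$. By (2) and independence across positions,

$$\iota_w=\rho_wd_w,\qquad J_{uw}(a)=d_w\,\mathbb E\,R_w(Z[u\to a]).$$

Thus $J_{uw}^\circ/\iota_w=\rho_uP_{uw}^\circ/\rho_w$. Centring (9) and multiplying by $\rho_u$ gives (8). $\square$

*Proof of Theorem 4.2.* Each $I_w(Z[u\to a])$ is the range of at most $\Delta$ winning probabilities of matches played in step 1. Apply Hoeffding's inequality to the repetitions of each match and then to the samples of $X$. Polynomially many matches, all chosen in advance, achieve the accuracy required in step 2. Assume that this accuracy holds.

Then $U$ contains every critical gene, and $\rho_u\geqslant\iota_u\geqslant\theta/4$ for all $u\in U$. At a reachable gene outside $U$, all moves have the same minimax value. By backward induction, $G(U,0)$ has the same values as $G$ at reachable genes.

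Put $\zeta=20\xi/\theta^2=\varepsilon\theta/(40n^3)$. For $w\in U$,

$$\left|\frac{\hat J_{uw}}{\hat\iota_w}-\frac{J_{uw}}{\iota_w}\right|\leqslant\frac{2\xi}{\theta}+\frac{8\xi}{\theta^2}\leqslant\frac\zeta2.$$

Hence every centred coefficient in step 4 has error at most $\zeta$. Define centred bonuses by

$$\rho_ub_u=\hat F_u^\circ-F_u^\circ+\sum_{w\in U,\ w\succ u}\left(\frac{\hat J_{uw}^\circ}{\hat\iota_w}-\frac{J_{uw}^\circ}{\iota_w}\right)\operatorname{opt}\hat A_w.$$

The functions $\hat A_u$ then satisfy the triangular system (8). By Lemma B.1, $\hat A_u=\rho_u\tilde Q_u^\circ$. The algorithm therefore chooses exact minimax moves in $G(U,b)$.

We show by backward induction that $|b_u|\leqslant\varepsilon/(2n^2)$ and $|\hat A_u|\leqslant2$. If this holds at all later genes, then

$$|b_u|\leqslant\frac4\theta(1+4n)\zeta\leqslant\frac{\varepsilon}{2n^2}.$$

A play collects at most $n$ bonuses. Hence $\tilde Q_u$ is within $\varepsilon/(2n)$ of the corresponding minimax values of $G$. This gives $|\hat A_u|\leqslant2$ and completes the induction.

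Each chosen move at a reachable gene thus loses at most $\varepsilon/n$ in minimax value. Against any opponent, the total expected loss is at most $\varepsilon$. Without chance, all winning probabilities are 0 or 1, so there is no loss. $\square$

## C Proofs for Section 5

### C.1 Proof of Proposition 5.3

When both players use the same strategy $X$, the winner is determined by the parity of the length of play. Let $\lambda_a(X)$ be this parity when play starts from position $a$. Call two positions *equivalent* if both are rigid and they have the same parity.

**Lemma C.1.** *In a triangular game, if $a$ and $b$ are distinct and inequivalent, then $\mathbb P(\lambda_a(X)\neq\lambda_b(X))\geqslant\Delta^{-2}$ for uniform $X$.*

*Proof.* If both are rigid, the probability is 1. Otherwise, assume that $a$ is the earliest non-rigid position of the two. Every position reachable from a rigid position is rigid, so play from $b$ cannot visit $a$.

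Take $a'$ and $a''$ from the definition of a triangular game. With probability at least $1/\Delta$, the strategy $X$ moves from $a'$ to $a''$. Condition on this and on every other move except the one at $a$. The choices $a'$ and $a''$ give opposite values of $\lambda_a$ and the same value of $\lambda_b$. Each has probability at least $1/\Delta$. $\square$

The classical games in the proposition are triangular.

- In Subtraction Nim, a move removes between 1 and $d$ counters, where $d\geqslant2$. Heaps of size at most 1 are rigid. From any other heap, two counters can be removed in one move or in two.
- Nim and Chomp are poset games, in which a move deletes an element and everything above it. Antichains are rigid. If $x<y$ both remain, then playing $y$ followed by $x$ has the same effect as playing $x$.
- In Turning Turtles, a move turns a head into a tail and may also flip one coin to its left. If there is no head beyond the first coin, the position is rigid. Otherwise, turn such a head with and without flipping the first coin. The two results are one move apart.

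**Part (a).** The critical genes of RLO are at $a_i$ and $b_i$. They satisfy $D_u(X,X)=1$ and $\rho_u\geqslant1/4$, so $\theta=1/4$ suffices.

In a triangular game, Lemma C.1 gives $\iota_u\geqslant\rho_u\Delta^{-2}$ for every critical gene. It remains to bound $\rho_u$.

In Nim with $m$ heaps, a reachable gene can be reached within $m+1$ moves. Reduce each heap that needs changing once, and split one reduction if the parity requires it. Hence $\rho_u\geqslant\Delta^{-m-1}$.

In Subtraction Nim, fix a heap size at least 2 below the start. Every play visits a size between 2 and $d+1$ above it. From there, it can be reached with either parity within three moves. The two largest sizes are reached within one move. Hence $\rho_u\geqslant\Delta^{-3}$ for every reachable gene.

Theorem 4.2 now applies to all three games.

**Part (b).** Put $\theta=\Delta^{-j-1}$. We claim that at each position at distance less than $tj$ from the start, distinct moves in one block of $\Pi_t$ lead to equivalent positions. This is automatic at rigid positions, and vacuous for $t=0$.

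Let $v$ be non-rigid and at distance less than $tj$. Take a shortest path to $v$. All its positions are non-rigid. By induction, its moves from positions at distance less than $(t-1)j$ are singleton blocks of $\Pi_{t-1}$.

Let $X$ use these moves and be uniform elsewhere. The law of $(X,X)$ is $H_{t-1}$-invariant, and play follows the whole path with probability at least $\Delta^{-(j-1)}$. By Lemma C.1 and (3), any two moves from $v$ to inequivalent positions have contrast at least $\theta$. They are not joined, which proves the claim.

When $rj>L$, every block of $\Pi_r$ consists of moves of equal value. Hence $p_r(\theta)=1$, and Corollary 3.3 gives the bound.

Turning Turtles starting from $m$ heads and Chomp on an $m\times m$ board both have $n=2^{\Theta(m)}$, $L\leqslant m$ and $\Delta\leqslant m^2$. Take $j=\lceil m/\log m\rceil$. $\square$

### C.2 Proof of Propositions 5.2 and 5.4

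Both games have $\Delta=2$ and $n=O(k)$. Take $\theta$ as in (4), so that $p_r(\theta)\geqslant\theta$. Let $\ell$ be the least even integer with $2^{1-\ell/2}<\theta$. By minimality, $16nT^{*2}\geqslant2^{\ell/2-2}$, and so

$$T^*\geqslant2^{\ell/4}/(8\sqrt n).\tag{10}$$

For adaptive batch sizes and a schedule that is not fresh, (10) loses a further factor $O(\sqrt n)$, as explained in Appendix A.2.

**Proposition 5.2.** It suffices to consider the fresh schedule. We claim that $\Pi_t$ has a single block at every position in challenges above $t\ell$.

Suppose this holds for $t-1$, and put $m=(t-1)\ell$. Under a uniform element of any $H_{t-1}$-orbit, the responses in challenges above $m$ are independent and uniform, including those of different players.

Compare the two plays that follow different moves in a challenge above $m+\ell$. If they reach some $c_j$ with the same mover, they coincide from then on. If they reach $c_j$ with different movers and $j>m$, they use independent responses. They then merge at $c_{j-1}$ with probability $1/2$. This is the coalescence argument of [1, Lemma E.1]. The contrast is therefore at most $2^{-\ell}<\theta$, which proves the claim.

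Optimal play needs two correct responses in each challenge, so $p_r(\theta)\leqslant4^{-(k-r\ell)}$. Since $p_r(\theta)>2^{1-\ell/2}$, we obtain $\ell\geqslant k/(r+1)$. Now apply (10). $\square$

**Proposition 5.4.** Layer $j\geqslant1$ consists of $w_j$ and $l_j$, and is always played by player $(k-j)\bmod2$. If that player's move at $w_j$ is wrong, every play passes through $w_{j-1}$. All contrasts in higher layers are then zero.

Let $0=s_1<\dots<s_\kappa$ be the values of the schedule. We claim that if $s(t)\leqslant s_j$, then $\Pi_t$ has a single block at every position in layers above $j\ell$.

We use induction on $t$. Suppose $s(t)=s_j$, and put $m=(j-1)\ell$. The partition $\Pi_{s_j}$ has single blocks above layer $m$. This is immediate for $j=1$, and follows from the induction hypothesis for $j>1$ because $s(s_j)\leqslant s_{j-1}$.

Let $E$ be the set of strategies that are correct in all even layers, or in all odd layers, among $m+1,\dots,m+\ell$. For a comparison $e$ above layer $m+\ell$, we have $c_e(z)=0$ unless both strategies in $z$ belong to $E$. Since $H_{t-1}\subseteq H_{s_j}$,

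$$c_e(\Pi_{t-1},\Pi_{s_j})\leqslant\max_y\mathbb P_{h\in H_{s_j}}(hy\in E)\leqslant2^{1-\ell/2}<\theta.$$

This proves the claim.

A winning strategy for player 0 must be correct at every $w_i$ with $i\geqslant1$ and $i\equiv k\pmod2$. Hence $p_r(\theta)\leqslant2^{-(k-\kappa\ell-1)/2}$. This forces $\ell\geqslant k/(\kappa+1)$, and (10) gives the lower bound.

For the upper bound, use the fresh schedule with $j=\lceil k/\kappa\rceil$ and $\theta=2^{-j}$. Suppose that $\Pi_{t-1}$ separates the moves in layers $1,\dots,m$. Let $X$ be correct in those layers and uniform elsewhere.

For $m<i\leqslant\min\{m+j,k\}$, play reaches $w_i$ with probability at least $1/2$. Independently, all lower layers are correct with probability $2^{-(i-m-1)}$, in which case the move at $w_i$ decides the winner. By (3), its contrast is at least $\theta$.

Each generation therefore separates the moves in $j$ further layers. Hence $p_\kappa(\theta)=1$, and Corollary 3.3 completes the proof. $\square$
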